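# The Price of Convexity in Learning the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A combination of kernels is commonly learned by minimizing a criterion that is convex in the combined kernel matrix. Lanckriet et al. (2004) proposed this approach as an alternative to cross-validation, and asked for other convex criteria to be explored. In this paper we prove lower bounds that hold for all such criteria at once. We assume only that the base kernels enter through their weighted sum, and that ties, if any, are broken by a further convex criterion.

We first consider two kernels with bounded mean diagonal and margin $\gamma$, one of them of constant rank. For every criterion and every large even sample size $n$, there is such a problem on which the learned kernel gives error $\Omega(\min\{1,1/(\gamma\sqrt n)\})$ with constant probability. Equal weights already attain this rate, while hold-out validation has error zero with high probability.

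Two further results concern criteria that depend on the combined matrix alone, with non-negative weights. No such criterion reliably tunes the 2-norm soft margin parameter from $o(1/\gamma^2)$ examples, even in the plane. And to find the one informative source among $m$ Gaussian sources, with $m$ superpolynomial and subexponential in $n$, these criteria have the sharp threshold $n=2\log m/\gamma^2$. The original margin criterion attains this threshold, whereas validation needs only $O(\log m)$ examples when the informative source is separable.

**Keywords:** learning kernels, convex optimization, lower bounds, model selection, support vector machines, cross-validation

## 1. Introduction

Choosing a kernel is a model selection problem. The classical solution is to train a classifier with each candidate and compare the results on held-out data. Lanckriet et al. (2004) introduced a different one. The inverse margin is a convex function of the kernel matrix, so it can be minimized over combinations $\sum_j\mu_jK_j$ of given matrices by a single convex program. If the identity is one of the matrices, the same program tunes the 2-norm soft margin parameter (see also De Bie et al., 2003). They supported the method with an error bound of order $1/(\gamma\sqrt n)$ for a fixed number of kernels with non-negative weights. The first research problem that they list is to investigate other convex measures of the quality of a kernel matrix.

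We ask how much a better convex criterion could achieve. Suppose that one base kernel separates the data in three dimensions. A few examples then suffice to train an accurate classifier, however small the margin, and validation will recognize it. One might hope that a well-designed convex criterion would do the same.

We show that none does. The reason is that any kernel matrix with margin $\gamma$ is an average of low-rank kernel matrices with margin $\gamma$. A convex criterion cannot prefer nearly all of these matrices to their average, although each is far easier to learn from. This leads to three results.

- With two kernels, no convex criterion improves on the worst-case rate $1/(\gamma\sqrt n)$, even on problems that validation solves exactly (Theorem 7). Signed weights and arbitrary convex penalties on the weights are allowed.
- Every convex criterion of the matrix $\mu K+\tau I$ can be made to discard $K$, with constant probability, on a problem that the hard margin classifier solves exactly (Theorem 8).
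- With superpolynomially many Gaussian data sources, criteria of the combined matrix have a sharp sample size threshold for finding the informative source. The program of Lanckriet et al. attains it, including the constant (Theorem 9).

Earlier theory for kernel learning has a different scope. Srebro and Ben-David (2006), Cortes et al. (2010) and Kloft and Blanchard (2011) study the capacity of the function class, and Bach (2008) gives conditions under which one particular program selects the right kernels. Minimax lower bounds, such as those of Suzuki (2011), apply to all algorithms, so they cannot separate convex criteria from validation.

The closest results in spirit concern other problems. Zhang et al. (2017) prove a slow rate for sparse least squares with any coordinate-separable penalty. Celentano and Montanari (2022) give lower bounds for least squares with symmetric convex penalties, and Long and Servedio (2010) show that label noise defeats convex potential boosters. Each of these fixes the form of the objective. We assume no loss function, separability, symmetry or smoothness. To our knowledge, no earlier lower bound separates all convex kernel criteria from validation.

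Section 2 defines the criteria, and Section 3 gives two geometric lemmas. Section 4 proves a general lower bound and applies it to two kernels and to the soft margin parameter. Section 5 treats many data sources. The longer proofs are in the appendices.

### Notation

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{trace}(AB)$. The vector of ones is $\mathbf e$, and $\bar\Phi$ is the standard normal upper tail. The training set consists of $n$ independent examples $(\mathbf x_i,y_i)$, with label vector $\mathbf y\in\{\pm1\}^n$. The error of $f$ is $\operatorname{er}(f)=\Pr(yf(\mathbf x)\le0)$ for a fresh example. Logarithms are natural.

## 2. Methods for Choosing a Kernel

Let $k_1,\dots,k_m$ be kernels with training matrices $K_1,\dots,K_m$. Put $k_\mu=\sum_j\mu_jk_j$ and $K_\mu=\sum_j\mu_jK_j$. A *kernel expansion* is a function

$$f(\mathbf x)=\sum_{i=1}^n\alpha_ik_\mu(\mathbf x_i,\mathbf x)+\beta. \tag{1}$$

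Support vector machines (SVMs), kernel ridge regression and kernel logistic regression all return functions of this form, whatever their regularization parameters.

### 2.1 Convex Criteria

**Definition 1** *A* convex criterion *assigns to each label vector a function $Q:\mathbb S^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ that is infinite unless its first argument is positive semidefinite, and that satisfies*

$$Q(\lambda P+(1-\lambda)P')\le\max\{Q(P),Q(P')\},\qquad 0\le\lambda\le1. \tag{2}$$

*The weights are learned by solving*

$$\min_{\mu}\ Q(K_\mu,\mu). \tag{3}$$

*A* matrix criterion *is a convex criterion that imposes $\mu\ge0$ and otherwise depends only on $K_\mu$. We then write $Q(K)$.*

Condition (2) is quasiconvexity, so every jointly convex function qualifies. Constraints are expressed by the value $+\infty$. Auxiliary variables are allowed, since partial minimization preserves convexity. We assume throughout that (3) attains a finite minimum on the inputs considered, and that the events we discuss are measurable.

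The hard margin, soft margin and alignment programs of Lanckriet et al. (2004) are convex criteria, and their versions with non-negative weights are matrix criteria. Other examples are $\ell_p$-norm multiple kernel learning for $p\ge1$ (Kloft et al., 2011) and centered alignment maximization (Cortes et al., 2012).

The function $Q$ is fixed before the base kernels are seen. Some restriction of this kind is necessary. If the objective could depend on each $K_j$ in an arbitrary way, validation itself would be a linear program in $\mu$.

**Definition 2** *A criterion* favors *one base kernel over another if every optimal solution of (3) gives it strictly more weight. It* uses *a base kernel if every optimal solution gives it positive weight.*

**Remark.** Our lower bounds produce a bad optimal solution, which is the method's output when the optimum is unique. They also survive convex tie-breaking. The proofs use only (2) and the ordering of the values of $Q$. A pair of convex functions ordered lexicographically also satisfies (2). So the bounds apply, for example, to the optimal $\mu$ of least Euclidean norm in a convex program.

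### 2.2 Validation

By *validation* we mean the following procedure, for even $n$. Train a hard margin SVM with each base kernel on the first half of the sample, skipping infeasible problems. Return a classifier with the fewest errors on the second half.

In our examples validation succeeds because of the following lemma.

**Lemma 3** *Let $y_1,\dots,y_h$ be independent uniform signs, independent of $\eta_1,\dots,\eta_h\in\mathbb R^r$, and let $\gamma>0$. With probability at least $1-2h^r2^{-h}$, every $(w_0,\mathbf w,\beta)$ satisfying*

$$y_i(w_0\gamma y_i+\mathbf w^T\eta_i+\beta)\ge1,\qquad i=1,\dots,h,$$

*has $w_0\ge1/\gamma$. On the same event, the hard margin SVM for the features $(\gamma y,\eta)$ is $(1/\gamma,\mathbf 0,0)$, and its error is zero.*

**Proof** At most $2\sum_{i\le r}\binom{h-1}{i}\le2h^r$ labelings of $h$ points in $\mathbb R^r$ are strictly separable by an affine function (Cover, 1965). For any other labeling, both classes occur and their convex hulls share a point $\bar\eta$. Taking the corresponding convex combinations of the constraints gives $w_0\gamma\pm(\mathbf w^T\bar\eta+\beta)\ge1$. Hence $w_0\ge1/\gamma$. The feasible weight vector of least norm is therefore $(1/\gamma,\mathbf 0)$, and it forces $\beta=0$. ■

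## 3. The Geometry of Convex Criteria

A convex set that misses the mean of a sufficiently regular distribution cannot contain nearly all of its mass. This principle goes back to Grünbaum (1960). We need it for Wishart matrices, where it reduces to a question about Gaussian quadratic forms. The fourth moment argument below is of the kind used by He et al. (2008). Define

$$p_r=\min\left\{\frac{59}{60},\ \frac12+\frac{2.2}{\sqrt r}\right\}.$$

**Lemma 4** *Let $\mathbf z_1,\dots,\mathbf z_r$ be independent $N(0,\Gamma)$ vectors and let $W=\frac1r\sum_l\mathbf z_l\mathbf z_l^T$. If $\mathcal A\subseteq\mathbb S^n$ is convex and $\Gamma\notin\mathcal A$, then $\Pr(W\in\mathcal A)\le p_r$.*

**Proof** Let $V$ be the linear span of the support of $W-\Gamma$. The convex set $(\mathcal A-\Gamma)\cap V$ misses the origin, and we may assume that it is nonempty. Then some nonzero $G\in V$ has a non-negative inner product with all its elements. It suffices to bound $\Pr(X\ge0)$ for $X=\langle G,W-\Gamma\rangle$.

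Since $G\in V\setminus\{0\}$, the variable $X$ is not almost surely zero. Diagonalizing $\Gamma^{1/2}G\Gamma^{1/2}$ and rescaling, we may write

$$X=\sum_{l=1}^r\sum_{i=1}^n h_i(\zeta_{li}^2-1),\qquad \mathbf EX^2=2r\sum_ih_i^2=1,$$

with independent standard normal $\zeta_{li}$. The second and fourth moments of $\zeta^2-1$ are $2$ and $60$, so $\mathbf EX^4\le15$. Hölder's inequality gives $\mathbf E|X|\ge15^{-1/2}$. Since $X$ is centered,

$$\tfrac12\mathbf E|X|=\mathbf E\max\{-X,0\}\le\Pr(X<0)^{1/2}.$$

Thus $\Pr(X<0)\ge1/60$.

For the other bound we use the Berry–Esseen theorem. For a sum of independent centered variables with total variance one, the distribution function differs from the normal one by at most $0.56$ times the sum of the third absolute moments (Shevtsova, 2010). Here that sum is at most $r\sqrt{120}\sum_i|h_i|^3\le\sqrt{15/r}$, and $0.56\sqrt{15}<2.2$. ■

The next lemma shows how such convex sets arise.

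**Lemma 5** *Fix a matrix criterion, the labels, and $K_2,\dots,K_m$. Let $\mathcal N$ be the cone of non-negative combinations of these matrices. There is a convex set $\mathcal A$, closed under positive scaling and disjoint from $\mathcal N$, that contains every $K_1$ which the criterion uses.*

**Proof** Let $\mathcal A$ consist of the matrices $K$ for which there are $t>0$ and $N\in\mathcal N$ with

$$Q(N+tK)<Q(N')\quad\text{for all }N'\in\mathcal N.$$

If $K_1$ is used, no element of $\mathcal N$ is optimal, so $K_1\in\mathcal A$. The set is closed under positive scaling. It misses $\mathcal N$, because for $K\in\mathcal N$ we could take $N'=N+tK$.

Finally, let $K,\tilde K\in\mathcal A$ have witnesses $(t,N)$ and $(\tilde t,\tilde N)$. By (2), $\lambda tK+(1-\lambda)\tilde t\tilde K\in\mathcal A$ for every $\lambda\in[0,1]$. These matrices include a positive multiple of every point of the segment $[K,\tilde K]$. Hence $\mathcal A$ is convex. ■

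## 4. Lower Bounds for Learning Kernels

### 4.1 General Result

Split any kernel matrix as $M=B+\Gamma$ with $B,\Gamma\succeq0$. We regard $B$ as the useful features and $\Gamma$ as the irrelevant ones. Compressing the irrelevant features to $r$ random directions gives

$$L=B+\frac1r\sum_{l=1}^r\mathbf z_l\mathbf z_l^T,\qquad \mathbf z_l\sim N(0,\Gamma)\text{ independently}. \tag{4}$$

For instance, $B$ may be the Gram matrix of the projections of the data on the normal of a separating hyperplane. Then $L$ retains the margin and the expected trace of $M$, and has rank at most $r+1$.

**Theorem 6** *Fix the labels, $B$ and $\Gamma$, and draw $L$ as in (4).*

*(a) Present $L$ and $M$, in uniformly random order, to a convex criterion that imposes $\mu_1+\mu_2\ge0$. The probability that it favors $L$ is at most $(1+p_r)/2$.*

*(b) Present $L$ to a matrix criterion, together with any fixed base kernels of which $M$ is a non-negative combination. The probability that it uses $L$ is at most $p_r$.*

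**Proof** For (b), take $\mathcal A$ from Lemma 5. It misses $M$, so Lemma 4 applies to $\mathcal A-B$.

For (a), put $R(s)=(2sM,(s,s))$. Let $\mathcal A$ be the set of $E\in\mathbb S^n$ for which there are $s\ge0$ and $t>0$ with

$$Q\big(2sM+tE,(s,s)\big)<Q(R(s'))\quad\text{for all }s'\ge0. \tag{5}$$

This set does not depend on $L$ and does not contain $0$. It is convex by the argument of Lemma 5. By Lemma 4, $\Pr(L-M\in\mathcal A)\le p_r$. It therefore suffices to show that $E=L-M$ belongs to $\mathcal A$ whenever the criterion favors $L$ in both orders.

In that case the two problems have optimal points

$$P_1=\big(a_1L+b_1M,(a_1,b_1)\big),\qquad P_2=\big(a_2L+b_2M,(b_2,a_2)\big),$$

with $a_i>b_i$ and $a_i+b_i\ge0$. The equal-weight points $U(u)=(2uM+uE,(u,u))$ are available in both orders and optimal in neither. Hence $Q(P_i)<Q(U(u))$ for $i=1,2$ and all $u$.

Choose $\theta\in(0,1)$ with $\theta(a_1-b_1)=(1-\theta)(a_2-b_2)$. Then

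$$P=\theta P_1+(1-\theta)P_2=\big(2sM+tE,(s,s)\big),$$

where $s=\theta a_1+(1-\theta)b_2\ge0$ and $t=\theta a_1+(1-\theta)a_2>s$. By (2), $Q(P)<Q(U(u))$ for all $u$.

Now fix $s'\ge0$. Since $t>s$, there is $\lambda\in[0,1)$ with $\lambda t=\lambda s+(1-\lambda)s'$. Call this common value $u$. Then $\lambda P+(1-\lambda)R(s')=U(u)$, and so

$$Q(P)<Q(U(u))\le\max\{Q(P),Q(R(s'))\}.$$

It follows that $Q(P)<Q(R(s'))$, which is (5). ■

The criterion in this theorem may be designed with full knowledge of $M$, $B$ and the target function. Only the random directions are hidden from it.

### 4.2 The Error Rate with Two Kernels

If $M$ receives at least half of the weight, its irrelevant features enter every kernel expansion. This turns Theorem 6 into a bound on the error.

**Theorem 7** *For each $r\ge1$ there is $n_0$ such that the following holds. Let $n\ge n_0$ be even, let $\gamma\in(0,1]$, and take any convex criterion for two kernels. There are a distribution and an ordered pair of kernels with these properties. Both kernels satisfy $\mathbf Ek(\mathbf x,\mathbf x)\le4$ and separate the distribution with margin $\gamma$. One of them has a feature space of dimension $r+2$. Furthermore:*

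*(a) With probability at least $(1-p_r)/2-3e^{-\sqrt n/55}$, problem (3) has an optimal solution $\mu$ for which every kernel expansion (1) satisfies*

$$\operatorname{er}(f)\ge\min\left\{\frac17,\ \frac1{64\gamma\sqrt n}\right\}.$$

*(b) With probability at least $1-e^{-c_0\sqrt n}$, validation returns a classifier with error zero. Here $c_0>0$ is an absolute constant.*

*(c) With probability at least $1-\delta$, the hard margin SVM without offset, with the fixed weights $(1/2,1/2)$, has error $O\big((1/\gamma+\sqrt{\log(1/\delta)})/\sqrt n\big)$.*

The proof is in Appendix A. The constant $(1-p_r)/2$ equals $1/120$ for $r=1$, and tends to $1/4$ as $r$ grows.

The rate in (a) is the one in Theorem 24 of Lanckriet et al. (2004) for two kernels with non-negative weights. It cannot be improved by changing the convex criterion, even with the promise that one base kernel separates the data in three dimensions. Nor does it help to tune the final classifier afterwards, since (a) holds for all coefficients $\alpha_i$ and $\beta$. By (c), the best convex criterion has the same worst-case rate on these problems as the plain average of the kernels.

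### 4.3 The 2-Norm Soft Margin Parameter

Lanckriet et al. (2004, Section 4.6) tune the soft margin parameter by applying a matrix criterion to $\mu_1K_1+\mu_2I$. The resulting classifier uses the kernel $\mu_1k_1$, and corresponds to $C=\mu_1/\mu_2$. If $\mu_1=0$, it is constant.

**Theorem 8** *Let $y$ be a uniform sign and let $\mathbf x=(\gamma y,\eta)$, where $\eta\sim N(0,I_r/r)$ is independent of $y$. Let $K_1$ be the linear kernel matrix and let $K_2=I$. If $n\gamma^2\le1/2$, every matrix criterion has an optimal solution with $\mu_1=0$ with probability at least*

$$1-p_r-\tfrac12 n\gamma^2\sqrt r.$$

*That solution has error at least $1/2$. The choice $C=\infty$ has error zero with probability at least $1-2n^r2^{-n}$.*

**Proof** Condition on $\mathbf y$. We have $K_1=\gamma^2\mathbf y\mathbf y^T+W$, with $W$ as in Lemma 4 for $\Gamma=I$. The set $\mathcal A$ of Lemma 5 misses $I$. So the convex set $\mathcal A-\gamma^2\mathbf y\mathbf y^T$ misses the positive definite matrix $\Gamma'=I-\gamma^2\mathbf y\mathbf y^T$. If the $\mathbf z_l$ had covariance $\Gamma'$, Lemma 4 would give $\Pr(K_1\in\mathcal A)\le p_r$.

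Put $u=n\gamma^2$. The relative entropy of $N(0,\Gamma')^{\otimes r}$ with respect to $N(0,I)^{\otimes r}$ is

$$\frac r2\big(-u-\log(1-u)\big)\le\frac{ru^2}2.$$

By Pinsker's inequality, their total variation distance is at most $u\sqrt r/2$. This proves the first claim. A constant classifier has error at least $1/2$, and the last claim is Lemma 3. ■

The distribution here does not depend on the criterion. For $r=1$ it lies in the plane, and a number of examples independent of $\gamma$ suffices to learn it exactly. Tuning by a matrix criterion needs $\Omega(1/\gamma^2)$ examples to succeed with probability $0.99$.

## 5. A Sharp Threshold for Combining Data Sources

A second use of kernel learning is to combine data sources. Fix a $d\times d$ covariance matrix $\Sigma$ whose largest eigenvalue is $1$. Each example has a uniform label $y$ and $m$ descriptions,

$$\mathbf x^{(1)}=y\Delta+\eta^{(1)},\qquad \mathbf x^{(j)}=\eta^{(j)}\quad(2\le j\le m),$$

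where the $\eta^{(j)}$ are $N(0,\Sigma)$, independent of each other and of $y$. Let $K_j$ be the linear kernel matrix of source $j$. If $\mu_1=0$, every classifier based on $k_\mu$ has error at least $1/2$. If $\Sigma\Delta=0$, the first source is separable with margin $\gamma=\|\Delta\|$.

For the upper bound we use the 2-norm soft margin program of Lanckriet et al. (2004) with non-negative weights and $C=1$. In terms of the signed dual variables $v_i=y_i\alpha_i$, it reads

$$\min_{\mu\ge0,\ \operatorname{trace}K_\mu=c}\omega(K_\mu),\qquad \omega(K)=\max_{\mathbf v:\ y_iv_i\ge0,\ \mathbf e^T\mathbf v=0}\ 2\mathbf v^T\mathbf y-\|\mathbf v\|^2-\mathbf v^TK\mathbf v. \tag{6}$$

**Theorem 9** *Fix $\Sigma$ and $\epsilon\in(0,1)$. Let $n\to\infty$, with $m$ and $\Delta$ depending on $n$.*

*(a) Suppose that $m\ge n^{2+\epsilon}$ and $n\|\Delta\|^2\le(2-\epsilon)\log(m/n^2)$. Then the probability that a matrix criterion uses $K_1$ tends to zero, uniformly over all matrix criteria.*

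*(b) Suppose that $m\to\infty$, $\log m=o(n)$, $\|\Delta\|\to0$ and $n\|\Delta\|^2\ge(2+\epsilon)\log m$. Then, with probability tending to one, (6) with $c=n^{-1/2}$ has a unique solution, and it puts all the weight on $K_1$.*

*(c) Suppose that $\Delta\ne0$, $\Sigma\Delta=0$, $n$ is even and $m\le2^{n/3}$. Then, with probability tending to one, validation returns a classifier with error zero.*

The proof is in Appendix B. When $\log n\ll\log m\ll n$, parts (a) and (b) meet at

$$n=\frac{2\log m}{\|\Delta\|^2}.$$

Below this threshold every matrix criterion discards the informative source. Above it the original criterion selects exactly that source. In the separable case, a hard margin SVM trained on the selected kernel then has error zero with probability tending to one, by Lemma 3. Validation achieves the same from $3\log_2m$ examples, whatever the margin.

**Remark.** In transduction the kernel matrices also cover unlabeled points. Theorem 6 holds for matrices of any size. Theorem 7(a) is therefore unchanged if the criterion sees unlabeled points, with (1) still an expansion over the labeled ones. The bounds on the probability of using $K_1$ in Theorems 8 and 9(a) hold with $n$ the total number of points, since their proofs let the criterion know every label.

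## 6. Discussion

We have shown that a criterion convex in the combined kernel matrix cannot, in the worst case, take advantage of a base kernel's low dimension. Its sample requirements remain governed by the margin. With two kernels this fixes the error rate up to a constant. With very many Gaussian sources it fixes the threshold for matrix criteria exactly, and the criterion of Lanckriet et al. (2004) is already optimal.

These are worst-case statistical limits, and they do not assert computational hardness. They also show what an improved method must do. It may give up convexity in the kernel matrix, as marginal likelihood does. It may choose among several criteria by validation. Or it may examine the base kernels individually, by transforming their spectra or by using penalties such as those of Koltchinskii and Yuan (2010). None of these methods falls under Definition 1.

Two questions remain open. The first is the threshold of Theorem 9 when $m$ is polynomial in $n$. Our bounds differ by a constant factor when $m\ge n^{2+\epsilon}$, and part (a) says nothing when $m\le n^2$. The second is whether that threshold persists when convex penalties on the weights are allowed, as they are in Theorem 7.

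## Appendix A. Proof of Theorem 7

The construction uses two familiar devices. Predictors confined to the span of the sample are harmed by irrelevant features (Warmuth and Vishwanathan, 2005). Making the difficult examples rare extends a lower bound to all sample sizes (Ehrenfeucht et al., 1989).

**Step 1. The construction.** Assume $n\ge2r^2$, and set

$$D=\min\{64n,\lfloor8\sqrt n/\gamma\rfloor\},\qquad \rho=\frac D{128n}.$$

Then

$$D\ge7\sqrt n\ge8r,\qquad \min\left\{\frac12,\frac7{128\gamma\sqrt n}\right\}\le\rho\le\frac12,\qquad \gamma^2\rho D\le\frac12. \tag{7}$$

The label $y$ is uniform, and $\mathbf x=(\mathbf u,\xi)\in\mathbb R^2\times\mathbb R^D$. Independently of $y$, an example is *easy* with probability $1-\rho$ and *hard* with probability $\rho$.

- An easy example has $\mathbf u=(\sqrt2\gamma y,0)$ and $\xi=0$.
- A hard example has $\mathbf u=(0,\sqrt2\gamma y)$ and an independent $\xi\sim N(0,I/(\rho D))$.

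Draw $\mathbf g_1,\dots,\mathbf g_r$ independently from $N(0,I_D)$, and define

$$k_M(\mathbf x,\mathbf x')=\mathbf u^T\mathbf u'+\xi^T\xi',\qquad k_L(\mathbf x,\mathbf x')=\mathbf u^T\mathbf u'+\frac1r\sum_l(\mathbf g_l^T\xi)(\mathbf g_l^T\xi').$$

Present the two kernels in random order. We fix the order and the $\mathbf g_l$ in Step 4.

The function $(u_1+u_2)/(\sqrt2\gamma)$ equals $y$. Its weight vector has norm $1/\gamma$ for $k_M$, for $k_L$ and for their average. The kernel $k_L$ has $r+2$ features. Also,

$$\mathbf Ek_M(\mathbf x,\mathbf x)=2\gamma^2+1,\qquad \mathbf E_{\mathbf x}k_L(\mathbf x,\mathbf x)=2\gamma^2+\frac1{rD}\sum_l\|\mathbf g_l\|^2.$$

**Step 2. Three likely events.** Let $h$ be the number of hard training examples, and let $\Xi$ be the $h\times D$ matrix of their vectors $\xi$. Let $\Pi$ be the projection onto a subspace of dimension $D-r$ orthogonal to the $\mathbf g_l$, chosen independently of the sample. Consider the events

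$$\mathcal E_1:\ h<\frac D{64},\qquad \mathcal E_2:\ \|\Pi\Xi^T\alpha\|\ge\frac{\|\alpha\|}{2\sqrt\rho}\ \text{ for all }\alpha\in\mathbb R^h,\qquad \mathcal E_3:\ \sum_l\|\mathbf g_l\|^2\le2rD.$$

Since $\mathbf Eh=D/128$, Chernoff bounds give $\Pr(\mathcal E_1^c)\le e^{-D/384}$ and $\Pr(\mathcal E_3^c)\le(2/e)^{rD/2}\le e^{-D/8}$.

For $h\le p$, the least singular value of a standard Gaussian $p\times h$ matrix is at least $\sqrt p-\sqrt h-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to $\sqrt{\rho D}\,\Pi\Xi^T$, with $p=D-r$ and $t=\sqrt D/4$. Since $\sqrt{7/8}-1/8-1/4>1/2$, we obtain $\Pr(\mathcal E_1\cap\mathcal E_2^c)\le e^{-D/32}$. This holds for every fixed choice of the $\mathbf g_l$.

**Step 3. The error of an expansion.** Suppose that $\mathcal E_1$ and $\mathcal E_2$ hold. Consider the kernel $ak_L+bk_M$ with $a\le b$ and $a+b\ge0$, so that $b\ge0$. Take any expansion (1), and let $\alpha\in\mathbb R^h$ hold its coefficients on the hard examples. At a fresh hard example,

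$$f(\mathbf x)=sy+\mathbf w^T\xi+\beta,$$

where

$$s=2\gamma^2(a+b)\sum_{i\text{ hard}}\alpha_iy_i,\qquad \mathbf w=\Big(bI+\frac ar\sum_l\mathbf g_l\mathbf g_l^T\Big)\Xi^T\alpha.$$

We have $|s|\le4\gamma^2b\sqrt h\|\alpha\|\le\gamma^2b\sqrt D\|\alpha\|/2$. Since $\Pi\mathbf w=b\Pi\Xi^T\alpha$, the standard deviation of $\mathbf w^T\xi$ is

$$\sigma=\frac{\|\mathbf w\|}{\sqrt{\rho D}}\ge\frac{b\|\alpha\|}{2\rho\sqrt D}.$$

If $s=0$, then $f$ is independent of $y$ on hard examples, and its error on them is at least $1/2$. Otherwise $|s|/\sigma\le\gamma^2\rho D\le1/2$, and its error on them is at least

$$\frac12-\frac12\Pr\big(|\mathbf w^T\xi+\beta|<|s|\big)\ge\frac12-\frac{|s|}{\sigma\sqrt{2\pi}}>0.3.$$

In both cases, (7) gives

$$\operatorname{er}(f)\ge0.3\rho\ge\min\left\{\frac17,\frac1{64\gamma\sqrt n}\right\}. \tag{8}$$

**Step 4. Part (a).** Condition on a sample in $\mathcal E_1$. It contains an easy example, since $D/64\le n$. The diagonal entry of $K_\mu$ at that example is $2\gamma^2(\mu_1+\mu_2)$. Positive semidefiniteness thus implies $\mu_1+\mu_2\ge0$, and adding this constraint to the criterion does not change (3).

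Given the sample, the matrices of $k_M$ and $k_L$ have exactly the form in (4), with

$$B_{ij}=\mathbf u_i^T\mathbf u_j,\qquad \Gamma_{ij}=\xi_i^T\xi_j,\qquad (\mathbf z_l)_i=\mathbf g_l^T\xi_i.$$

By Theorem 6(a), with conditional probability at least $(1-p_r)/2$, some optimal solution gives $k_L$ no more weight than $k_M$. This event and $\mathcal E_1,\mathcal E_2,\mathcal E_3$ hold together with probability at least

$$\frac{1-p_r}2-3e^{-D/384}\ge\frac{1-p_r}2-3e^{-\sqrt n/55},$$

which is positive for large $n$. By averaging, there are an order and vectors $\mathbf g_l$ satisfying $\mathcal E_3$ for which the same bound holds over the sample alone. Fix them. Then $\mathbf Ek_L(\mathbf x,\mathbf x)\le4$, and (8) proves (a).

**Step 5. Part (b).** The first half of the sample contains easy examples with both labels, except with probability $2(3/4)^{n/2}$. It contains $h'\ge D/512$ hard examples, except with probability $e^{-D/2048}$.

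Consider the hard margin problem for $k_L$. The easy examples force the weight on $u_1$ to be at least $1/(\sqrt2\gamma)$. By Lemma 3, the hard examples force the same for $u_2$, except with probability $2(h')^r2^{-h'}$. The solution is then $(u_1+u_2)/(\sqrt2\gamma)$, which has error zero.

Steps 2 and 3 also apply to the first half alone, with $(a,b)=(0,1)$. Thus the classifier trained with $k_M$ has error at least $0.3\rho$, except with probability $2e^{-D/384}$. Such a classifier makes no error on the second half with probability at most $e^{-0.15\rho n}=e^{-0.15D/128}$.

For $n\ge n_0(r)$, all these probabilities are exponentially small in $D$, with absolute constants in the exponents. Since $D\ge7\sqrt n$, part (b) follows.

**Step 6. Part (c).** The standard margin bound (Bartlett and Mendelson, 2002) states that, with probability at least $1-\delta$, every $f$ of norm at most $1/\gamma$ with $y_if(\mathbf x_i)\ge1$ for all $i$ satisfies

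$$\operatorname{er}(f)=O\left(\frac{\sqrt{\mathbf Ek(\mathbf x,\mathbf x)}}{\gamma\sqrt n}+\sqrt{\frac{\log(2/\delta)}n}\right).$$

By Step 1, the hard margin solution for $k=(k_L+k_M)/2$ is such a function. ■

## Appendix B. Proof of Theorem 9

We first bound the ability of any linear function of a kernel matrix to distinguish the informative source from the others.

**Lemma 10** *Fix $\mathbf y$, and put $\theta=\sqrt n\|\Delta\|$. Let $G\in\mathbb S^n$ be nonzero, with $\Pr(\langle G,K_2\rangle>0)\le\delta$. Then, for every $s>0$,*

$$\Pr\big(\langle G,K_1\rangle\ge0\mid\mathbf y\big)\le\frac{\delta}{2\bar\Phi(\theta+s)}+3\bar\Phi(s).$$

**Proof** Write $G=\sum_ig_i\mathbf q_i\mathbf q_i^T$, with $\mathbf q_1,\dots,\mathbf q_n$ orthonormal and $g_1\ge\dots\ge g_n$. Put $t_i=\mathbf q_i^T\mathbf y$, so that $\sum_it_i^2=n$. By rotation invariance, $\langle G,K_1\rangle$ is distributed as

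$$T=\sum_ig_i\|\eta_i+t_i\Delta\|^2,$$

with independent $\eta_i\sim N(0,\Sigma)$. Likewise, $\langle G,K_2\rangle$ is distributed as $S=\sum_ig_i\|\eta_i\|^2$. If $g_1\le0$, then $T<0$ almost surely. We may therefore scale $G$ so that $g_1=1$.

Shifting a centered normal variable increases its absolute value stochastically. Applying this to each coordinate in an eigenbasis of $\Sigma$ shows that $\|\eta_i+t_i\Delta\|^2$ stochastically dominates $\|\eta_i\|^2$. The terms of $T$ are independent, so replacing $t_i$ by zero whenever $g_i<0$ can only increase $\Pr(T\ge0)$. After this replacement,

$$T\le S+V+\theta^2,\qquad V=2\sum_{g_i>0}g_it_i\Delta^T\eta_i.$$

The variable $V$ is centered normal, with variance at most $4n\Delta^T\Sigma\Delta\le4\theta^2$.

Let $\zeta$ be the coordinate of $\eta_1$ along a top eigenvector of $\Sigma$. It is standard normal, and $S=\zeta^2+R$ with $R$ independent of $\zeta$. Hence

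$$\delta\ge\Pr(S>0)\ge2\bar\Phi(\theta+s)\Pr\big(R\ge-(\theta+s)^2\big).$$

If $R<-(\theta+s)^2$, $|\zeta|\le s$ and $V\le2\theta s$, then $T<0$. A union bound over the failures of these three conditions completes the proof. ■

**Part (a).** We reduce the criterion to a linear test, using the constraint sampling argument of de Farias and Van Roy (2004). The tool is the following result of Blumer et al. (1989). Take a class of sets of VC dimension $N$ and $m'\ge\max\{N,8/\delta\}$ independent samples. The probability that some set of measure greater than $\delta$ contains no sample is at most $2(2em'/N)^N2^{-\delta m'/2}$.

Apply this to the samples $K_2,\dots,K_m$ and the half-spaces $\{K:\langle G,K\rangle>0\}$, with

$$N=\frac{n(n+1)}2,\qquad \delta=\frac{8n^2\log m}{m-1}.$$

For large $n$, the failure probability is at most $2m^{2n^2}2^{-4n^2\log m}$, which tends to zero. Condition on the labels and on $K_2,\dots,K_m$, outside this failure event.

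Take $\mathcal A$ and $\mathcal N$ from Lemma 5. If $\mathcal A$ is empty, $K_1$ is not used. Otherwise these are disjoint nonempty convex sets, each closed under positive scaling. So there is $G\ne0$ with $\langle G,\cdot\rangle\ge0$ on $\mathcal A$ and $\langle G,\cdot\rangle\le0$ on $\mathcal N$.

The open half-space defined by $G$ contains none of $K_2,\dots,K_m$, so its measure is at most $\delta$. The noise in the first source is independent of everything on which we have conditioned. By Lemma 10, the conditional probability that $K_1$ is used is at most

$$\frac\delta{2\bar\Phi(\theta+s)}+3\bar\Phi(s).$$

Put $\ell=\log(m/n^2)$ and $s=\ell^{1/4}$. Since $m\ge n^{2+\epsilon}$, we have $\ell\to\infty$ and $\log m=O(\ell)$. Thus $\delta=O(\ell e^{-\ell})$. Since $\theta^2\le(2-\epsilon)\ell$, we also have $\bar\Phi(\theta+s)\ge e^{-(1-\epsilon/2+o(1))\ell}$. Both terms tend to zero, and neither depends on the criterion.

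**Part (b).** Let $K_*=cK_1/\operatorname{trace}K_1$, and let $\mathbf v_*$ attain $\omega(K_*)$. The maximizer for $K=0$ is $\mathbf v_0=\mathbf y-\bar y\mathbf e$, where $\bar y$ is the mean label. Adding the first-order optimality conditions for $\mathbf v_*$ and $\mathbf v_0$ gives

$$\|\mathbf v_0-\mathbf v_*\|^2\le\mathbf v_*^TK_*(\mathbf v_0-\mathbf v_*)\le\mathbf v_0^TK_*(\mathbf v_0-\mathbf v_*).$$

Hence $\|\mathbf v_0-\mathbf v_*\|\le c\|\mathbf v_0\|\le1$.

Define the seminorms $N_j(\mathbf v)=(\mathbf v^TK_j\mathbf v/\operatorname{trace}K_j)^{1/2}$, which are at most $\|\mathbf v\|$. Suppose that

$$N_1(\mathbf v_0)>\max_{j\ge2}N_j(\mathbf v_0)+2. \tag{9}$$

Then $N_1(\mathbf v_*)>N_j(\mathbf v_*)$ for all $j\ge2$. Every feasible $K_\mu$ is a convex combination of the matrices $cK_j/\operatorname{trace}K_j$. If $\mu_j>0$ for some $j\ge2$, it follows that $\mathbf v_*^TK_\mu\mathbf v_*<\mathbf v_*^TK_*\mathbf v_*$, and so $\omega(K_\mu)>\omega(K_*)$. Thus (9) implies the claim.

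It remains to check (9). All limits below are in probability. Given $\mathbf y$, and using $\mathbf y^T\mathbf v_0=\|\mathbf v_0\|^2$, we can write

$$\mathbf v_0^TK_1\mathbf v_0=\|\mathbf v_0\|^2\,\big\|\|\mathbf v_0\|\Delta+\eta_1\big\|^2,\qquad \mathbf v_0^TK_j\mathbf v_0=\|\mathbf v_0\|^2\|\eta_j\|^2\quad(j\ge2),$$

with $\eta_j\sim N(0,\Sigma)$. We have $\|\mathbf v_0\|^2/n\to1$. Chi-squared tail bounds, together with $\log m=o(n)$ and $\|\Delta\|\to0$, give $\operatorname{trace}K_j/n\to\operatorname{trace}\Sigma$ uniformly in $j$. Each $\|\eta_j\|^2$ is stochastically dominated by a $\chi_d^2$ variable, so $\max_j\|\eta_j\|^2\le(2+o(1))\log m$. Finally, $\|\eta_1\|$ is bounded in probability. Therefore

$$N_1(\mathbf v_0)^2\ge\frac{(2+\epsilon-o(1))\log m}{\operatorname{trace}\Sigma},\qquad \max_{j\ge2}N_j(\mathbf v_0)^2\le\frac{(2+o(1))\log m}{\operatorname{trace}\Sigma}.$$

Since $m\to\infty$, (9) holds with probability tending to one.

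**Part (c).** Since $\Sigma\Delta=0$, the first source has the form in Lemma 3, with $\gamma=\|\Delta\|$. Its hard margin classifier has error zero, except with probability at most $2(n/2)^d2^{-n/2}$. The predictions of any other source on the second half are independent of the labels there. The probability that some other source makes no validation error is therefore at most $m2^{-n/2}\le2^{-n/6}$. ■

## References

Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research*, 9:1179–1225.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50(1). arXiv:1903.10603.

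Cortes, C., Mohri, M., and Rostamizadeh, A. (2010). Generalization bounds for learning kernels. In *International Conference on Machine Learning*.

Cortes, C., Mohri, M., and Rostamizadeh, A. (2012). Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13:795–828.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

De Bie, T., Lanckriet, G. R. G., and Cristianini, N. (2003). Convex tuning of the soft margin parameter. Technical Report UCB/CSD-03-1289, University of California, Berkeley.

de Farias, D. P. and Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3):462–478.

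Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261.

He, S., Luo, Z.-Q., Nie, J., and Zhang, S. (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM Journal on Optimization*, 19(2):503–523.

Kloft, M. and Blanchard, G. (2011). The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790.

Kloft, M., Brefeld, U., Sonnenburg, S., and Zien, A. (2011). $\ell_p$-norm multiple kernel learning. *Journal of Machine Learning Research*, 12:953–997.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Annals of Statistics*, 38(6):3660–3695.

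Lanckriet, G. R. G., Cristianini, N., Bartlett, P., El Ghaoui, L., and Jordan, M. I. (2004). Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5:27–72.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82(3):862–864.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. In *Conference on Learning Theory*.

Suzuki, T. (2011). Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781.

Warmuth, M. K. and Vishwanathan, S. V. N. (2005). Leaving the span. In *Conference on Learning Theory*.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11(1). arXiv:1503.03188.
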